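# Minimax Zeroth-Order Methods for Online Distributed Optimization When Only the Local Costs Are Pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ agents who minimize the sum of their time-varying costs on a convex set in $\mathbb R^d$. They communicate over a time-varying digraph, and each observes one noisy function value per round. Every local cost is smooth and strongly pseudoconvex, but nothing further is assumed about the sum, which may have arbitrarily many local minima. We determine the minimax dynamic regret against the *global* minimizers. For fixed $n\ge2$ and $d\ge 2n$ it is, up to logarithmic factors, the smaller of $T$ and

$$d^{\frac4{n+3}}T^{\frac{n+1}{n+3}}+(d^2V_T)^{\frac2{n+5}}T^{\frac{n+3}{n+5}},$$

where the variation $V_T$ of the costs is unknown to the agents. Thus the exponent is set by the number of agents and not by the dimension. The key is an inequality showing that one scalar per agent turns the normalized local gradients into a direction that separates any suboptimal point from the global minimizer. It also gives the optimal accuracy exponent $(n-1)/2$ for noise-free minimization of sums of smooth pseudoconvex functions without plateaus. Finally, an example shows that access to the sum alone forces linear regret for exponentially long horizons.

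**Keywords** multi-agent systems; sums of pseudoconvex functions; single-point gradient estimator; dynamic regret; minimax lower bound

## 1 Introduction

In distributed optimization, each agent knows only its own cost and the network minimizes the total. Many natural costs are pseudoconvex without being convex. The standard example is a nonnegative convex function divided by a positive concave one, such as energy spent per unit of throughput.

When gradients are unavailable, they can be estimated from single function values [4]. For convex costs this feedback permits $\sqrt T$ regret with polynomial dependence on the dimension [5]. Under the variation budget of [6], the optimal dynamic regret for smooth strongly convex costs is of order $d\sqrt T+d^{2/3}V_T^{1/3}T^{2/3}$, up to logarithms [7]. For general smooth nonconvex costs, one either settles for stationarity [8] or pays regret $T^{(d+2)/(d+4)}$, up to logarithms [9].

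Online distributed pseudoconvex optimization was studied with gradient feedback in [2, 3]. Yan, Ma and Lu [1] introduced single-point feedback and gave the bound $O(\sqrt{1+\Gamma_T}\,T^{5/6}\sqrt{\ln T})$, where $\Gamma_T$ is the path length of the minimizers. They asked how to treat more general pseudoconvex problems. These works all assume that the *sum* is strongly pseudoconvex. No agent can check this hypothesis alone, and it does not follow from the same property of the local costs.

Much less is known under hypotheses on the summands. The incremental methods of [10] assume a common minimizer. Sums of ratios are NP-hard to minimize [11]. For a fixed number of terms, approximation schemes based on grids of outcomes exist [12, 13], but they use explicit formulas for the costs.

This paper removes the hypothesis on the sum. To our knowledge, it gives the first minimax regret bounds for sums of pseudoconvex costs under single-point feedback.

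- Theorems 1 and 2 give upper and lower bounds that match in $T$, $d$ and $V_T$, up to logarithms.
- Theorem 3 drops strong pseudoconvexity when values are exact. Enumerating the agents' optimal cost values to accuracy $\varepsilon$ would take about $\varepsilon^{-(n-1)}$ trials. We show that about $\varepsilon^{-(n-1)/2}$ are necessary and sufficient.
- Proposition 1 shows that the separate local observations are essential, and that $V_T$ cannot be replaced by $\Gamma_T$.

The main new tool is Lemma 2. It builds on the classical analysis of normalized gradients through a ball inside a sublevel set [14, 15]. Sampling a point only until it is seen to be poor follows [16]. Detecting changes by randomly scheduled reruns follows [17, 18]. The hidden sign vectors in our lower bound are adapted from [19].

Section 2 gives the model and the algorithm. Section 3 states and proves the theorems. Section 4 presents the example, and Section 5 concludes.

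**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the projection onto the constraint set, and $a_+=\max\{a,0\}$. We set $p/\|p\|=0$ when $p=0$. The letter $C$ denotes positive constants, possibly different at each occurrence, that are bounded by a fixed polynomial in the parameters $n,G,\kappa,L,1/o$ defined below. They never depend on $d$, $T$ or $V_T$.

## 2 Problem Formulation

### 2.1 Basic Graph Theory

The agents are labeled $1,\dots,n$. In round $t$ they send messages along the edges of a digraph $\mathcal G(t)$.

**Assumption 1** For every integer $k\ge0$, the union of $\mathcal G(kG+1),\dots,\mathcal G((k+1)G)$ is strongly connected.

Agents may relay labeled messages. In each window of Assumption 1, a relayed message reaches a new agent unless all have it already. It therefore reaches everyone within $nG$ rounds.

### 2.2 Online Distributed Pseudoconvex Optimization

**Assumption 2** The set $\Lambda\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $\kappa$, where $\kappa\ge1$.

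As in [1], function values may be requested at perturbed points near $\Lambda$. Let $\Lambda^+$ be the set of points within distance $1$ of $\Lambda$. Any fixed margin reduces to this one by scaling.

In round $t$, agent $i$ chooses a state $x_i(t)\in\Lambda$ and a probe $\tilde x_i(t)\in\Lambda^+$. It observes $Y_i(t)=F_i^t(\tilde x_i(t);\zeta(t))$, where $\zeta(t)$ is independent of the past and of the probes. The costs $g_i^t(x)=\mathbb E F_i^t(x;\zeta(t))$ are fixed in advance. The problem in round $t$ is

$$\min_{x\in\Lambda}\ g^t(x)=\sum_{i=1}^n g_i^t(x).\tag{1}$$

A differentiable $f$ is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. We use the strong version from [1], but impose it on each local cost.

**Assumption 3** For some $o\in(0,1]$, each $f=g_i^t$ is $o$-strongly pseudoconvex on $\Lambda^+$, meaning that

$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge o\|y-x\|^2 .$$

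**Assumption 4** On $\Lambda^+$ we have $|F_i^t|\le1$ and $\|\nabla g_i^t\|\le L$, and $\nabla g_i^t$ is $L$-Lipschitz, where $L\ge1$.

Let $x^*(t)$ be a global minimizer of (1). The dynamic regret and the variation are

$$R_i(T)=\sum_{t=1}^T\big[g^t(x_i(t))-g^t(x^*(t))\big],\qquad V_T=\sum_{t=1}^{T-1}\max_i\sup_{\Lambda^+}|g_i^{t+1}-g_i^t|.$$

The *variation of an interval* is the same sum over the pairs $t,t+1$ in that interval. The path length is $\Gamma_T=\sum_{t<T}\|x^*(t+1)-x^*(t)\|$.

### 2.3 Online Distributed Algorithms

A *step* consists of one sampling round followed by $nG$ relay rounds. During the relay rounds the states are frozen, probes equal states, and the sampled probes and observations are passed to all agents. All agents can therefore run the same computation and keep a common state. Agent 1 draws and relays any common coins in advance. In this subsection and in the proof of Theorem 1, time is counted in steps, and $g_i^t$ is the cost in the sampling round of step $t$.

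Put

$$\ell=\lceil\log_2(4nT)\rceil,\quad q=\frac{n+3}2,\quad \varepsilon_j=2^{-j/q},\quad B_j=2^jB_0,\quad B_0=\ell\,(C_*\ell)^{n+3}d^2 .$$

The constants $\alpha,K_0,c_0,C_*,C_1$ are fixed, in this order, in Section 3, with $K_0$ and $C_*$ integers.

**Evaluation of $x$ at accuracy $\varepsilon$.** The agents hold a record $(\hat x,\theta)$, consisting of a point and an upper estimate of its cost. For $\eta=1,\frac12,\frac14,\dots$ they play the state $x$ for a batch of $N=16d^2\ell/\eta^2$ steps. The probes are $x+\delta\xi_i(t)$, where $\delta=\sqrt\eta$ and the $\xi_i(t)$ are independent uniform unit vectors. From the batch they compute

$$\hat g_i=\frac1N\sum_tY_i(t),\qquad \hat h_i=\frac d{N\delta}\sum_tY_i(t)\xi_i(t),\qquad \hat g=\sum_i\hat g_i .$$

They stop at the first $\eta$ with

$$\eta^2\le\varepsilon\big(\varepsilon+(\hat g-\theta)_+\big).\tag{2}$$

If $\hat g+2nL\eta<\theta$ at that point, the record becomes $(x,\hat g+2nL\eta)$.

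**Descent along $W$.** Start at a fixed point of $\Lambda$ and repeat $K_0\ell$ times: evaluate $x$, compute $W$ from the final estimates, and replace $x$ by $\Pi(x-\alpha W)$.

**Phase of accuracy $\varepsilon$.**

1. For each $i$, descend along $\hat h_i$, and let $b_i$ be the last value of $\hat g_i$. Let $\theta_0$ be the value of $\theta$ after these $n$ descents.
2. For each $m\in\mathcal M$, descend along
$$W_m=\sum_{i=1}^n\hat w_i,\qquad \hat w_i=\sqrt{(\hat g_i-m_i)_+}\ \frac{\hat h_i}{\|\hat h_i\|}.\tag{3}$$

Here $\mathcal M$ consists of all $m\in\mathbb R^n$ for which there are an index $k$ and scales $s_1,\dots,s_n\in\{\sqrt\varepsilon,2\sqrt\varepsilon,4\sqrt\varepsilon,\dots\}\cap(0,2L]$ such that

$$\begin{aligned}&m_i\in c_0\sqrt\varepsilon\,s_i\mathbb Z,&&|m_i-b_i|\le s_i/c_0\quad(i\ne k),\\&m_k\in c_0s_k^2\,\mathbb Z,&&\Big|\sum_i m_i-\theta_0\Big|\le s_k^2/c_0 .\end{aligned}\tag{4}$$

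**Search$(j)$.** Start a new record with $\theta=+\infty$. Run the phases of accuracies $\varepsilon_0,\dots,\varepsilon_j$ and output the record.

**Main algorithm.** Time is divided into epochs, and each epoch into stages $J=0,1,\dots$. Stage $J$ has planned length $B_J$ and a reference pair $(\bar x,\bar\theta)$. In stage $0$, $\bar x\in\Lambda$ is arbitrary and $\bar\theta=0$.

For each $j\le J$, split the stage into *$j$-slots* of length $B_j$, and activate each independently with probability $\varepsilon_J/\varepsilon_j$. In an active $j$-slot, run a fresh Search$(j)$ on the steps $t\equiv j\pmod\ell$. Only stages $J<\ell$ can occur, so runs never collide. In all unused steps, play $\bar x$ with $\delta=0$. The output of the single run of Search$(J)$ is the next reference pair.

Let $\delta_t$ be the radius used in step $t$, and put $Z_t=\sum_iY_i(t)+nL\delta_t^2$. The epoch ends, and all its runs are discarded, as soon as one of two tests fires:

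- **(T1)** A run outputs $\theta<\bar\theta-C_1\varepsilon_J$.
- **(T2)** The sum of $Z_t-\bar\theta$ over the current stage exceeds $C_1B_J\varepsilon_J$.

## 3 Main Results

Define

$$\Phi(T,V)=T\left[\Big(\frac{d^2}T\Big)^{\frac2{n+3}}+\Big(\frac{d^2V}T\Big)^{\frac2{n+5}}\right].$$

**Theorem 1** *Under Assumptions 1–4, for all $n,d\ge1$, $T\ge2$ and every agent $i$, the algorithm satisfies*

$$\mathbb E[R_i(T)]\le C\ln^4(2T)\,\Phi(T,V_T).$$

*The same bound holds if regret is charged at the probes.*

**Theorem 2** *For each $n\ge2$ there are $o,c>0$ with the following property. Let $d\ge2n$, $T\ge2$ and $V\ge0$, and let $\Lambda$ be the unit ball. For every algorithm, even one with instantaneous communication, and every agent $i$, some instance satisfying Assumptions 3 and 4 with $L=1$ has $V_T\le V$ and*

$$\mathbb E[R_i(T)]\ge\frac c{\ln(2T)}\min\{T,\Phi(T,V)\}.$$

**Theorem 3** *Let Assumptions 1, 2 and 4 hold, with time-invariant costs and exact observations. Suppose each $g_i$ is pseudoconvex on $\Lambda^+$ and*

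$$\|\nabla g_i(x)\|\ge o\Big(g_i(x)-\min_{\Lambda^+}g_i\Big)\qquad(x\in\Lambda).\tag{5}$$

*For $\varepsilon\in(0,1]$, the agents can find a global $\varepsilon$-minimizer of (1) using*

$$d^2\big(C\ln(2/\varepsilon)\big)^{n+2}\,\varepsilon^{-(n-1)/2}$$

*function values each. For fixed $n\ge2$, $d\ge2n$ and suitable fixed $\kappa,L,o$, success with probability $1/2$ requires $\Omega(\varepsilon^{-(n-1)/2})$ queries, even with exact gradients.*

**Remark 1** For fixed costs and two agents, the minimax regret is $d^{4/5}T^{3/5}$ up to logarithms, for $T\ge d^2$. In general, the exponent of $T$ is that of an unstructured smooth problem in dimension $n-1$. The algorithm uses $T$ only through $\ell$, and doubling the horizon removes even this knowledge.

**Remark 2** Condition (5) excludes plateaus. With a suitable constant, it holds for convex costs and for strongly pseudoconvex costs. It also holds for $f=a/b$ with $a\ge0$ convex and $b>0$ concave. Indeed, convexity of $a-f(x)b$ gives $f(x)-f(y)\le\frac{b(x)}{b(y)}\langle\nabla f(x),x-y\rangle$.

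We begin with two consequences of strong pseudoconvexity.

**Lemma 1** *Let $f$ be a cost satisfying Assumptions 3 and 4, and let $x,y\in\Lambda^+$.*

*(a) If $\langle\nabla f(x),y-x\rangle\ge0$, then $f(y)-f(x)\ge\frac o2\|y-x\|^2$.*

*(b) If $f(y)\le f(x)$, then $\langle\nabla f(x),x-y\rangle\ge\|x-y\|^2/C$.*

**Proof** Part (a) follows by integrating Assumption 3 along the segment.

For (b), let $x\ne y$ and let $z$ minimize $f$ on $[y,x]$. By (a), $z\ne x$. If $z\ne y$, the derivative along the segment vanishes at $z$, so

$$\tfrac o2\|y-z\|^2\le f(y)-f(z)\le f(x)-f(z)\le\tfrac L2\|x-z\|^2 .$$

Thus $\|x-y\|\le(1+\sqrt{L/o})\|x-z\|$, which also holds when $z=y$. Since $\langle\nabla f(z),x-z\rangle\ge0$, Assumption 3 gives $\langle\nabla f(x),x-y\rangle\ge o\|x-z\|\|x-y\|$. ∎

Fix $\varepsilon\in(0,1]$, $u\in\Lambda$ and $\lambda\in[16L,32L]$. Call a number $m$ *$\lambda$-admissible for $f$ at $u$* if

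$$m=f(u)+\varepsilon-\frac{\sigma^2}{4\lambda}\quad\text{for some }\sigma\text{ with }0\le\sigma-\|\nabla f(u)\|\le\sqrt\varepsilon .$$

The next lemma recovers the gradient inequality of a convex function. Because $f(x)-f(u)$ has coefficient one in it, the inequality can be summed over the agents.

**Lemma 2** *Let $f$ be pseudoconvex on $\Lambda^+$ and satisfy Assumption 4, and let $m$ be $\lambda$-admissible at $u$. For $x\in\Lambda$ put $r=\|x-u\|$ and*

$$w=\sqrt{(f(x)-m)_+}\ \nabla f(x)/\|\nabla f(x)\| .$$

*(a) We have $m\ge\min_{\Lambda^+}f$ and*

$$2\sqrt\lambda\,\langle w,x-u\rangle\ge f(x)-f(u)-\varepsilon .\tag{6}$$

*(b) If $f$ also satisfies Assumption 3, then $\|w\|\le C\|\nabla f(x)\|$ and*

$$2\sqrt\lambda\,\langle w,x-u\rangle\ge f(x)-f(u)+r^2/C-C\varepsilon,\tag{7}$$

$$\|2\sqrt\lambda\,w-\nabla f(u)\|^2\le C(r^2+\varepsilon).\tag{8}$$

**Proof** (a) Choose $p$ with $\|p\|=\sigma$ and $\|p-\nabla f(u)\|\le\sqrt\varepsilon$. Put $z=u-p/(2\lambda)$ and

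$$Q(y)=m+\lambda\|y-z\|^2=f(u)+\varepsilon+\langle p,y-u\rangle+\lambda\|y-u\|^2 .$$

On $\Lambda^+$, smoothness gives

$$Q(y)-f(y)\ge\varepsilon-\sqrt\varepsilon\|y-u\|+(\lambda-L/2)\|y-u\|^2\ge0 .$$

Let $R=\sqrt{(f(x)-m)_+/\lambda}$. We have $\|u-z\|\le1/16$ and $R^2\le2/\lambda+\|u-z\|^2<1/4$. Hence the closed ball of radius $R$ about $z$ lies in $\Lambda^+$. In particular, $m=Q(z)\ge f(z)$.

Suppose $R>0$. Every $y'$ in the interior of this ball has $f(y')\le Q(y')<f(x)$, so pseudoconvexity gives $\langle\nabla f(x),x-y'\rangle>0$. Thus $\nabla f(x)\neq0$, and the boundary point

$$y=z+R\,\nabla f(x)/\|\nabla f(x)\|$$

satisfies $f(y)\le f(x)$ and $\langle\nabla f(x),x-y\rangle\ge0$. If $R=0$, take $y=z$.

In both cases $\nabla Q(y)=2\sqrt\lambda\,w$, $Q(y)\ge f(x)$ and $\langle w,x-y\rangle\ge0$. Expanding $Q(u)=f(u)+\varepsilon$ about $y$ gives

$$2\sqrt\lambda\langle w,x-u\rangle\ge f(x)-f(u)-\varepsilon+\lambda\|y-u\|^2+2\sqrt\lambda\langle w,x-y\rangle .\tag{9}$$

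This proves (6).

(b) If $R>0$, then $f(z)<f(x)\le Q(x)$. So $\|x-z\|\ge R$, and Lemma 1(b) gives $\|\nabla f(x)\|\ge R/C$. This proves the bound on $\|w\|$.

Put $S=R+\|u-z\|+\sqrt\varepsilon$, and let $u'$ minimize $f$ on $\Lambda$. Assumption 3 gives $\|u-u'\|\le\|\nabla f(u)\|/o\le CS$, so $f(u)-f(u')\le CS^2$ by smoothness. Also $f(x)-f(u)\le\varepsilon+\lambda R^2$. Lemma 1(a) now yields $\|x-u'\|\le CS$. Therefore $r\le CS$ and $\|\nabla f(x)\|\le CS$.

If $R\ge S/4$, Lemma 1(b) shows that the last term of (9) is at least $\|x-y\|^2/C$. The last two terms then total at least $r^2/C$. If $R<S/4$, then

$$\|y-u\|\ge\|u-z\|-R\ge S/2-\sqrt\varepsilon,$$

so $r^2\le C(\|y-u\|^2+\varepsilon)$. In both cases (7) follows.

Finally, $2\sqrt\lambda w-\nabla f(u)=2\lambda(y-u)+p-\nabla f(u)$. By (9) and smoothness,

$$\lambda\|y-u\|^2\le(2\lambda\|y-u\|+\sqrt\varepsilon)\,r+Lr^2/2+\varepsilon .$$

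Hence $\|y-u\|^2\le C(r^2+\varepsilon)$, which gives (8). ∎

Write $w_i$ for the vector of Lemma 2 with $f=g_i$ and an admissible $m_i$. Comparing lengths and directions separately shows that its estimate in (3) satisfies

$$\|\hat w_i-w_i\|\le\sqrt{|\hat g_i-g_i(x)|}+2\|w_i\|\min\left\{1,\frac{\|\hat h_i-\nabla g_i(x)\|}{\|\nabla g_i(x)\|}\right\},\tag{10}$$

where the last term is zero if $w_i=0$.

The algorithm does not use $\lambda$. This freedom saves one dimension in the search for admissible numbers.

**Lemma 3** *Let $g_1,\dots,g_n$ satisfy Assumption 4, let $g$ be their sum, and put $\gamma_i=\|\nabla g_i(u)\|+\sqrt\varepsilon$. Suppose*

$$|b_i-g_i(u)|\le C'\gamma_i\ \text{ for all }i,\qquad|\theta_0-g(u)|\le C'\varepsilon,\tag{11}$$

*where $C'$ is a constant of the same kind as $C$. Set $1/c_0=128L+4(n+C')$. Then there are $m\in\mathcal M$ and a single $\lambda$ such that every $m_i$ is $\lambda$-admissible for $g_i$ at $u$. Moreover, whether or not (11) holds, $|\mathcal M|\le(C\ln(2/\varepsilon))^n\varepsilon^{-(n-1)/2}$.*

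**Proof** Choose scales $s_i\in(\gamma_i/2,\gamma_i]$, and let $k$ maximize $\gamma_k$. As $\lambda$ varies, $g_k(u)+\varepsilon-\gamma_k^2/(4\lambda)$ covers an interval of length $\gamma_k^2/(128L)$. Fix $\lambda$ so that this number, which will be $m_k$, lies in $c_0s_k^2\mathbb Z$.

For $i\ne k$, the $\lambda$-admissible numbers form an interval of length at least $\sqrt\varepsilon\gamma_i/(128L)$. It therefore contains some $m_i\in c_0\sqrt\varepsilon s_i\mathbb Z$. Since $|m_i-g_i(u)|\le\min\{\gamma_i,\gamma_i^2\}$ for all $i$, (11) implies both inequalities in (4).

For the count, each scale has at most $C\ln(2/\varepsilon)$ values. Given $k$ and the scales, there are at most $3c_0^{-2}\varepsilon^{-1/2}$ choices for each $m_i$ with $i\ne k$, and then at most $3c_0^{-2}$ choices for $m_k$. ∎

The next lemma allows the error of a descent to grow with the current suboptimality.

**Lemma 4** *Let $A\ge1$ be a constant of the same kind as $C$, and let $\varepsilon'\ge2^{-\ell}$. Let $u\in\Lambda$ and $\|p\|\le A$, with $\langle p,x-u\rangle\ge0$ on $\Lambda$. Put*

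$$r=\|x-u\|,\qquad D=r^2+\langle p,x-u\rangle,\qquad e=A\sqrt{\varepsilon'(\varepsilon'+D)} .$$

*Suppose that at every iterate of a descent,*

$$\langle W,x-u\rangle\ge r^2/A-e,\qquad\|W-p\|^2\le A(r^2+e).$$

*If $\alpha=1/(3A^3)$ and $K_0$ is a sufficiently large constant, then the last evaluated point has $D\le C\varepsilon'$.*

**Proof** Write $S=\langle W,x-u\rangle$ and $P=r^2+2\alpha\langle p,x-u\rangle$. The next iterate $x^+$ satisfies the projection inequality

$$\|x^+-u\|^2\le r^2-\|x^+-x\|^2-2\alpha\langle W,x^+-u\rangle .$$

Split $\langle W,x^+-u\rangle=S+\langle p,x^+-x\rangle+\langle W-p,x^+-x\rangle$. Young's inequality gives

$$P^+\le P-2\alpha S+\alpha^2\|W-p\|^2 .$$

The hypotheses imply $r^2\le A(S+e)$ and $\langle p,x-u\rangle\le S+A(r^2+e)$. Hence $D\le3A^2(S+2e)$, and

$$P^+\le P-\frac{\alpha D}{3A^2}+5\alpha e\le P-\frac{\alpha D}{6A^2}+C\varepsilon' .$$

Since $2\alpha D\le P\le D$, and $P\le C$ initially, iterating proves the claim. ∎

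Let $x_t$ be the common state, and let $\bar Z_t$ be the mean of $Z_t$ given the past, $x_t$ and $\delta_t$. Smoothness and the symmetry of the perturbations give

$$\tfrac12nL\delta_t^2\le\bar Z_t-g^t(x_t)\le\tfrac32nL\delta_t^2 .\tag{12}$$

**Lemma 5** *There is an event $\mathcal E$ of probability at least $1-3/T$ on which the following hold.*

*(a) If a completed batch lies in an interval $I$ of variation $v$, then for all $s\in I$ and all $i$,*

$$|\hat g_i-g_i^s(x)|\le2L\eta+v,\qquad\|\hat h_i-\nabla g_i^s(x)\|^2\le C(\eta+v).$$

*(b) Every stage $J$ has at most $2B_J\varepsilon_J/(B_j\varepsilon_j)+3\ell$ active $j$-slots, for each $j\le J$.*

*(c) Every interval $I$ satisfies $|\sum_{t\in I}(Z_t-\bar Z_t)|\le5n\sqrt{|I|\ell}$.*

**Proof** We use [20, Theorem 3.5]: a sum of $N$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $a$ with probability at most $2e^{-a^2/(2Nb^2)}$.

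For (a), there are at most $T$ batches. Except with probability $4nTe^{-2\ell}\le1/T$, all $\hat g_i$ and $\hat h_i$ are within $\eta$ and $\sqrt\eta$, respectively, of the averages of the conditional means of their terms.

The conditional mean of $Y_i(t)$ is within $L\eta/2$ of $g_i^t(x)$. That of $(d/\delta)Y_i(t)\xi_i(t)$ is the average of $\nabla g_i^t$ over the ball of radius $\delta$ about $x$ [4], so it is within $L\sqrt\eta$ of $\nabla g_i^t(x)$. The function $f=g_i^t-g_i^s$ is bounded by $v'=\min\{v,2\}$. Smoothness gives $\tau\|\nabla f(x)\|\le2v'+L\tau^2$ for $0<\tau\le1$, and hence $\|\nabla f(x)\|\le C\sqrt v$. This proves (a).

For (b), a binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\mathbb P(X>2\mathbb EX+3\ell)\le e^{-3\ell}$. Take a union bound over at most $T\ell$ pairs of a stage and an index $j$.

For (c), apply the martingale bound with $b=2n$ to at most $T^2$ intervals. ∎

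**Lemma 6** *For suitable constants, Search$(j)$ always takes at most $B_j/\ell$ steps. Suppose $\mathcal E$ holds and a run, possibly interrupted, lies in an interval $I$ of variation $v\le\varepsilon_j$. Fix $s\in I$, and write $g=g^s$, $g^*=\min_\Lambda g$ and $\Delta=g-g^*$. Then*

$$\sum_{t\text{ in the run}}\big(\Delta(x_t)+\delta_t^2\big)\le B_j\varepsilon_j/\ell .\tag{13}$$

*If the run is completed, its output satisfies*

$$g(\hat x)-nv\le\theta\le g^*+C_0\varepsilon_j\tag{14}$$

*for a constant $C_0$.*

**Proof** Write $g_i=g_i^s$, and let $u$ minimize $g$ on $\Lambda$. By Lemma 5(a), every record satisfies $\theta\ge g(\hat x)-nv\ge g^*-nv$.

Consider a phase of accuracy $\varepsilon\ge v$. Rule (2) implies $\eta^2\le C\varepsilon(\varepsilon+\Delta(x)+\eta)$. Every evaluation therefore ends with

$$\eta+|\hat g_i-g_i(x)|+\|\hat h_i-\nabla g_i(x)\|^2\le C\sqrt{\varepsilon(\varepsilon+\Delta(x))}.\tag{15}$$

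*The first $n$ descents.* Let $u_i$ minimize $g_i$ on $\Lambda$. We have $\langle\nabla g_i(x),x-u_i\rangle\ge o\|x-u_i\|^2$, and the right side of (15) is at most $C\sqrt\varepsilon$. By Young's inequality, Lemma 4 applies at $u_i$ with $p=\nabla g_i(u_i)$ and $\varepsilon'=\sqrt\varepsilon$. With smoothness, it gives $|b_i-g_i(u_i)|\le C\sqrt\varepsilon$. Moreover,

$$0\le g_i(u)-g_i(u_i)\le L\|u-u_i\|\le L\|\nabla g_i(u)\|/o .$$

This proves the first condition in (11).

*An admissible descent.* Suppose all $m_i$ are $\lambda$-admissible at $u$. Put $p=\nabla g(u)/(2\sqrt\lambda)$, so that $\Delta\le CD$ in the notation of Lemma 4. By (10), (15) and Lemma 2(b),

$$\Big\|W_m-\sum_iw_i\Big\|^2\le C\sqrt{\varepsilon(\varepsilon+D)} .$$

Sum (7) over $i$ and use $\Delta\ge0$. Together with (8) and Young's inequality, this verifies the hypotheses of Lemma 4 with $\varepsilon'=\varepsilon$. The last evaluated point has $\Delta\le C\varepsilon$, and (15) then gives $\theta\le g^*+C_0\varepsilon$. We fix one $A$ valid for both applications of Lemma 4. This fixes $\alpha$, $K_0$ and $C_0$, none of which depends on $c_0$.

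*Induction over phases.* In the first phase, $|\theta_0-g^*|\le4nL$. In a later phase, the preceding one gives $-n\varepsilon\le\theta_0-g^*\le2C_0\varepsilon$. So (11) holds with a constant independent of $c_0$, and we choose $c_0$ by Lemma 3. Then $\mathcal M$ contains an admissible vector. This completes the induction and proves (14).

*Duration and cost.* A phase makes at most $(C\ell)^{n+1}\varepsilon^{-(n-1)/2}$ evaluations. Each stops at the latest when $\eta\le\varepsilon$, so it takes at most $Cd^2\ell/\varepsilon^2$ steps.

A batch with $\eta<1$ is started only if (2) failed at $2\eta$. In that case $\varepsilon<2\eta$, and the preceding estimate satisfies $\hat g-\theta<4\eta^2/\varepsilon$. Since $\theta\le g^*+C\varepsilon$, we obtain

$$\Delta(x)+\delta^2\le C\eta^2/\varepsilon .$$

This is also true for $\eta=1$. Each batch therefore adds at most $Cd^2\ell/\varepsilon$ to (13), and an evaluation has at most $\ell+1$ batches.

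A phase thus lasts at most $(C\ell)^{n+2}d^2\varepsilon^{-q}$ steps and costs at most $(C\ell)^{n+3}d^2\varepsilon^{1-q}$. Both bounds grow by a factor of at least $\sqrt2$ per phase. Summing them and taking $C_*$ large finishes the proof. ∎

**Proof (Proof of Theorem 1)** Put

$$\varepsilon^\circ=\max\big\{(B_0/T)^{1/q},\ (B_0V_T/T)^{1/(q+1)}\big\}.$$

We will show that

$$\mathbb E\sum_t\big(\bar Z_t-\min_\Lambda g^t\big)\le C\ell\,T\varepsilon^\circ .\tag{16}$$

We may assume $\varepsilon^\circ\le1$. The complement of $\mathcal E$ contributes at most $C$, so the pathwise estimates below are made on $\mathcal E$. We use

$$\sum_{j\le J}B_j\varepsilon_j\le4B_J\varepsilon_J,\qquad B_j\varepsilon_j^2\le B_J\varepsilon_J^2\ \ (j\le J),\qquad V_T\sum_{j:\,\varepsilon_j\ge\varepsilon^\circ}B_j\le2T\varepsilon^\circ .\tag{17}$$

*Part 1: an epoch ended by a test in stage $J$ has variation greater than $\varepsilon_J$.* Suppose its variation so far is at most $\varepsilon_J$. Apply Lemma 6 to all its runs with a common time $s$. It gives

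$$|\bar\theta-g^*|+\Delta(\bar x)\le C\varepsilon_J,$$

which is trivial for $J=0$. Every output is at least $g^*-n\varepsilon_J$, so (T1) does not fire if $C_1$ is large.

By (12), (13) and Lemma 5(b,c), the sum in (T2) is at most

$$CB_J\varepsilon_J+C\sum_{j\le J}\Big(\frac{2B_J\varepsilon_J}{B_j\varepsilon_j}+3\ell\Big)\frac{B_j\varepsilon_j}\ell+5n\sqrt{B_J\ell}\le CB_J\varepsilon_J .$$

Here we used $J<\ell$ and $B_J\varepsilon_J^2\ge\ell$. Fix $C_1$ large enough that (T2) does not fire either.

*Part 2: the regret of a stage.* Write the summand of (16) as $(\bar Z_t-\bar\theta)+a_t$, where $a_t=\bar\theta-\min_\Lambda g^t\le4nL$. By (T2) and Lemma 5(c), the first terms total at most $CB_J\varepsilon_J$ over the stage.

Let $C_2=C_0+C_1+4nL$. A step with $a_t>0$ has *type $j$* if $j$ is the least index with $a_t>C_2\varepsilon_j$. Then $a_t\le2C_2\varepsilon_j$. Steps whose type satisfies $j>J$ or $\varepsilon_j<\varepsilon^\circ$ contribute at most $C(\varepsilon_J+\varepsilon^\circ)$ each.

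For each remaining $j$, the type-$j$ steps of one $j$-slot contribute at most $CB_j\varepsilon_j$. Every slot containing such a step is of one of three kinds.

- *It is cut short by the end of the epoch or of the horizon.* There is at most one such slot for each $j$. Together they contribute at most $CB_J\varepsilon_J$ per stage.

- *It is completed and has variation greater than $\varepsilon_j$.* Over the whole horizon there are at most $V_T/\varepsilon_j$ such $j$-slots. By (17), they contribute at most $CT\varepsilon^\circ$ in total.

- *It has variation at most $\varepsilon_j$.* Call it *revealing*. The revealing slots among those planned are determined at the start of the stage, independently of its coins. If one is active and its run is completed, apply (14) with $s$ a type-$j$ step of the slot. This gives $\theta\le\bar\theta-a_s+C_0\varepsilon_j<\bar\theta-C_1\varepsilon_J$, so (T1) fires. The conditional expected number of revealing $j$-slots, up to and including the first active one, is at most $\varepsilon_j/\varepsilon_J$. By (17), their expected contribution is at most $CB_J\varepsilon_J$ for each $j$.

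Consequently, the left side of (16) is at most

$$CT\varepsilon^\circ+C\ell\ \mathbb E\sum_{\text{stages}}B_J\varepsilon_J .\tag{18}$$

*Part 3: summing over stages.* An epoch whose last stage is $J$ contributes at most $4B_J\varepsilon_J$ to the last sum. There are three cases.

- If $\varepsilon_J<\varepsilon^\circ$, then $J\ge1$ and the epoch has length at least $B_J/2$. These epochs contribute at most $8T\varepsilon^\circ$.
- If $\varepsilon_J\ge\varepsilon^\circ$ and a test ended the epoch, Part 1 bounds $B_J\varepsilon_J$ by $B_0(\varepsilon^\circ)^{-q}$ times its variation. These epochs contribute at most $4T\varepsilon^\circ$.
- If $\varepsilon_J\ge\varepsilon^\circ$ and the horizon ended the epoch, then $B_J\varepsilon_J\le B_0(\varepsilon^\circ)^{1-q}\le T\varepsilon^\circ$.

Off $\mathcal E$, the sum is at most $B_0T+2T$. This adds at most $CB_0\le CT\varepsilon^\circ$ to its expectation. Hence (18) implies (16).

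Finally, we return from steps to rounds. By (12), the expected regret at the states or at the probes is at most $nG+1$ times the sum of the bound (16) and $2nV_T$. Since $V_T\le2T$, we have $V_T\le2\Phi(T,V_T)$. Since $B_0\le(C_*\ell)^{n+4}d^2$, we have $T\varepsilon^\circ\le C\ell^3\Phi(T,V_T)$. The theorem follows. ∎

For the lower bound, we use the fact that a steep linear term can conceal negative curvature in one direction.

**Lemma 7** *Let $\|a\|=1$, and let $|\phi'|,|\phi''|\le b$ on $[-2,2]$. Then*

$$f(x)=\|x\|^2+5b\langle a,x\rangle+\phi(\langle a,x\rangle)$$

*is $1$-strongly pseudoconvex on the ball of radius $2$.*

**Proof** Let $h=y-x$, $\tau=\langle a,h\rangle$ and $S=\langle\nabla f(x),h\rangle\ge0$. Then $4b|\tau|\le S+4\|h\|$. Since $|\tau|\le\|h\|\le4$, we get $b\tau^2\le S+\|h\|^2$. Hence $\langle\nabla f(y),h\rangle\ge S+2\|h\|^2-b\tau^2\ge\|h\|^2$. ∎

**Proof (Proof of Theorem 2)** *Construction.* Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R^{d'}$, where $d'=d-n+1\ge d/2$. Put

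$$f_i=\|x\|^2+20nz_i-nz_i^2\quad(i<n),\qquad f_n=\|x\|^2-20n\sum_{i<n}z_i+\psi(x).$$

Then $\sum_if_i=n\|y\|^2+\psi$. The first $n-1$ functions are $1$-strongly pseudoconvex by Lemma 7. The last is $1$-strongly convex whenever $\|\nabla^2\psi\|\le1$.

For $\rho\le1/32$, choose $M\ge(4\rho)^{-(n-1)}\ge8$ points $p_k$ in $\{(z,0):\|z\|\le1/2\}$ at mutual distances at least $2\rho$. The open balls of radius $\rho$ about them are disjoint; call them *cells*.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Its gradient and Hessian can be bounded independently of $d$. For sign vectors $\omega_k\in\{\pm1/\sqrt{d'}\}^{d'}$, put $u_k=p_k+(0,\beta\rho\,\omega_k)$ and

$$\psi_0=-2n\beta\rho\sum_{k=1}^M\langle\omega_k,y\rangle\,\chi\Big(\frac{x-p_k}\rho\Big),\qquad\psi_k=\psi_0-\beta^3\rho^2\chi\Big(\frac{2(x-u_k)}{\beta\rho}\Big).$$

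Their Hessians are $O(n\beta)$, so a small $\beta=\beta(n)\le1/2$ makes them at most $1$ in norm.

Take $g_i=of_i$, with $o=o(n)$ so small that $|g_i|\le1/2$, Assumption 4 holds with $L=1$, and any two of these instances differ by at most $\rho^2$. The observations are independent signs with means $g_i$. The Kullback–Leibler divergence between two such signs is at most twice the squared difference of their means. Only agent $n$'s observations depend on $\omega$ and $k$.

We have $n\|y\|^2+\psi_0\ge-n\beta^2\rho^2$, with equality at every $u_k$. Let $U_k$ be the open ball of radius $\beta\rho/2$ about $u_k$, which lies in cell $k$. Under $\psi_k$, every point outside $U_k$ is suboptimal by at least $o\beta^3\rho^2$.

*Claim.* Put $H=c'd^2/\ln^2(2T)$, where $c'=c'(n)$ is small. Let $N\le T$, with $N=1$ or $N\le H\rho^{-(n+3)}$. If $\omega$ and $k$ are uniform, then over $N$ rounds under $\psi_k$, the expected fraction of agent $i$'s states that lie in $U_k$ is at most $1/4$.

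For $N=1$ this follows from $M\ge8$. Otherwise, let $\mathbb P_k$ be the law of the history under $\psi_k$, including the algorithm's randomness. We distinguish two cases.

Suppose $d'\le16\ln(4T)$, and fix $\omega$. Then $N\le Cc'M\rho^{-4}$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ is at most $2\rho^4$ times the $\mathbb P_0$-expected number of agent $n$'s probes in $U_k$. Its average over $k$ is at most $2\rho^4N/M\le1/32$. By Pinsker's inequality, the average total variation distance is at most $1/8$. Under $\mathbb P_0$, the fraction of states in $U_k$ averages at most $1/M\le1/8$. This proves the claim in the first case.

Suppose $d'>16\ln(4T)$. Let $\mathcal H$ be the history under $\psi_0$ with uniform $\omega$. Flipping the sign $\omega_{kj}$ changes the mean observation only in cell $k$, and there by at most $C\rho|y_j|/\sqrt{d'}$. Each probe lies in at most one cell, where $\|y\|\le\rho$. Independence of the signs gives the mutual information bound

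$$\sum_kI(\omega_k;\mathcal H)\le\sum_{k,j}I(\omega_{kj};\mathcal H\mid\text{all other signs})\le\frac{CN\rho^4}{d'} .$$

For the last inequality, bound each term by the expected divergence between the laws of $\mathcal H$ before and after the flip, and apply the chain rule.

Let $E_k$ be the event that a state of agent $i$ or a probe of agent $n$ lies in $U_k$. A point of $U_k$ has $y\ne0$ and $\langle y,\omega_k\rangle\ge\frac{\sqrt3}2\|y\|$. If $\omega_k$ were independent of $\mathcal H$, Hoeffding's inequality would bound the probability of $E_k$ by $2Te^{-3d'/8}\le e^{-d'/4}$. Data processing therefore gives

$$\mathbb P_0(E_k)\le4\big(I(\omega_k;\mathcal H)+\ln2\big)/d' .$$

The average over $k$ is at most $CN\rho^4/(Md'^2)+1/8\le1/4$. The experiments $\psi_0$ and $\psi_k$ agree until a probe of agent $n$ enters $U_k$, so $\mathbb P_k(E_k)=\mathbb P_0(E_k)$. The claim is proved.

*Conclusion.* Choose

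$$\rho=\min\Big\{\tfrac1{32},\ \max\big\{(H/T)^{\frac1{n+3}},\ (HV/(2T))^{\frac1{n+5}}\big\}\Big\},\qquad N=\min\{T,\lceil T\rho^2/V\rceil\},$$

with $N=T$ if $V=0$. Draw a fresh pair $(\omega,k)$ every $N$ rounds. The total variation of the costs is at most $V$.

If $\rho^{n+3}\le H/T$, then $N\le H\rho^{-(n+3)}$. Otherwise $\rho^{n+5}\le HV/(2T)$, so either $N=1$ or $N\le2T\rho^2/V\le H\rho^{-(n+3)}$. The claim therefore applies to every block, conditionally on the past. The expected regret is at least $\frac34o\beta^3\rho^2T$, and some fixed cost sequence attains at least this value. Substituting $\rho$ proves the theorem. ∎

**Proof (Proof of Theorem 3)** With $d+1$ exact values, an agent obtains $g_i(x)$ and, by finite differences, $\nabla g_i(x)$ to within $\varepsilon^2$. For admissible $m_i$, Lemma 2(a) and (5) give $\|\nabla g_i(x)\|\ge o\|w_i\|^2$. Hence (10) yields

$$\|\hat w_i-w_i\|\le2\min\big\{\|w_i\|,\ \varepsilon^2/(o\|w_i\|)\big\}\le C\varepsilon .\tag{19}$$

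Replace each descent by the center-of-gravity method in the affine hull of $\Lambda$. Starting from $\Lambda$, evaluate the centroid $x$ of the current set and retain the points $y$ with $\langle W,y-x\rangle\le0$. For any $u\in\Lambda$, one of the first $\lceil3d\ln(2/\varepsilon)\rceil$ iterates satisfies

$$\langle W,x-u\rangle\le\varepsilon\kappa\|W\|.\tag{20}$$

Otherwise every cut is proper and retains $u+\varepsilon(\Lambda-u)$, whose relative volume is at least $\varepsilon^d$. This is impossible, because a proper cut through the centroid of a convex body retains at most a fraction $1-1/\mathrm e$ of its volume [21].

Run phases of accuracies $1,\frac12,\frac14,\dots$. Let $b_i$ be the least value of $g_i$ seen in the $i$th descent, and let the record be the point of least total cost seen so far.

For the $i$th descent, apply (20) at a minimizer $u_i$ of $g_i$ on $\Lambda$. For any $m_i$ admissible at $u_i$, the vector $\hat w_i$ is a nonnegative multiple of $\hat h_i$ with norm at most $C$, so it also satisfies (20). Then (6) and (19) give $0\le b_i-g_i(u_i)\le C\varepsilon$. Together with (5), this proves the first condition of (11) at a global minimizer $u$. The second condition is trivial in the first phase and follows from the preceding phase afterwards.

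Lemma 3 now supplies an admissible $m\in\mathcal M$. Summing (6) over $i$ and using (19) and (20), we see that its descent visits a point with $g(x)\le g(u)+C\varepsilon$. This constant does not depend on $c_0$, so the induction closes. Multiplying the numbers of phases, candidates, iterates and function values, and rescaling $\varepsilon$, gives the upper bound.

For the lower bound, use the instances $\psi_k$ with $\omega$ fixed and $o\beta^3\rho^2=2\varepsilon$. They satisfy (5), because $g_i(x)-g_i(u')\le\|x-u'\|\le\|\nabla g_i(x)\|/o$ for the minimizer $u'$ of $g_i$ on $\Lambda^+$. Outside $U_k$, their values and gradients equal those under $\psi_0$. For uniform $k$, an algorithm making at most $M/4$ queries therefore queries or outputs a point of $U_k$ with probability at most $1/4+1/M<1/2$. Since $M=\Omega(\varepsilon^{-(n-1)/2})$, the proof is complete. ∎

## 4 An Example

The following example explains why the agents reweight their gradients before adding them, and why the bounds involve $V_T$.

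Let $n=2$, let $\Lambda$ be the unit ball, and put $o=1/5000$. For $a\in\{\pm1/\sqrt d\}^d$, define

$$g_1=o\Big(\|x\|^2+1080\langle a,x\rangle-24\big(\langle a,x\rangle-\tfrac12\big)_+^3\Big),\qquad g_2=o\big(\|x\|^2-1080\langle a,x\rangle\big).$$

The cost $g_1$ satisfies Assumption 3 by Lemma 7 with $b=216$, and $g_2$ satisfies it by strong convexity. Both are bounded by $1/2$ on $\Lambda^+$ and satisfy the derivative bounds of Assumption 4 with $L=1$.

Their sum $g$ equals $2o\|x\|^2$ wherever $\langle a,x\rangle\le1/2$. It has a local minimum at $0$, while its global minimum on $\Lambda$ is $g(a)=-o$. With noisy local values, Theorem 1 gives regret $O(d^{4/5}T^{3/5}\ln^4(2T))$.

**Proposition 1** *Let $T\le e^{d/32}/8$. In each of the following settings, every algorithm has $\mathbb E[R_i(T)]\ge oT/2$ on some instance.*

*(a) The costs are $g_1,g_2$, and the agents observe only exact values and gradients of the sum at their probes.*

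*(b) The agents have the local feedback of Section 2.2, and the two costs may be exchanged between them in any round. Here the sum never changes, so $\Gamma_T=0$.*

**Proof** (a) Draw $a$ uniformly, and run the algorithm with the feedback generated by $2o\|x\|^2$. Its at most $4T$ states and probes are independent of $a$ and have norm at most $2$. By Hoeffding's inequality, each satisfies $\langle a,x\rangle>1/2$ with probability at most $e^{-d/32}$. With probability at least $1/2$, none does. On that event the run coincides with the true run, and every state is suboptimal by at least $o$.

(b) In each round, select one agent by a hidden fair coin. That agent observes a sign whose mean is twice its current cost at its probe, and the other observes an independent fair sign. This feedback is unbiased and bounded by $1$. Exchange the costs independently in each round with probability $1/2$. The pair of observations then has the law

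$$\mathbb P(y_1,y_2)=\tfrac14\Big(1+\tfrac12y_1g(\tilde x_1)+\tfrac12y_2g(\tilde x_2)\Big),\qquad y_1,y_2\in\{\pm1\}.$$

This depends only on the sum, so the argument for (a) applies. Averaging yields a fixed $a$ and a fixed sequence of exchanges with the stated regret. ∎

## 5 Conclusions

Strong pseudoconvexity of the local costs suffices to track the global minimizer of their sum from single noisy values. The optimal regret is $\min\{T,\Phi(T,V_T)\}$ up to logarithms, and it is attained without knowing $V_T$. Its exponent depends only on the number of agents. This is possible because the costs are observed separately: exact gradients of the sum alone do not avoid the curse of dimension.

With exact values, the method remains optimal in the accuracy for smooth pseudoconvex costs satisfying (5). We have not determined the optimal rate for this larger class under noise, nor the optimal dependence on the network and on the condition numbers.
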